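# Exact Test Error of Least-Squares Boosting on Overparameterized Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting is known to overfit slowly, especially when its learning rate is small. We study least-squares boosting, also called matching pursuit, when it is run until it interpolates noisy data. Existing risk analyses either stop the algorithm early or replace it by a minimum $\ell^1$-norm estimator. Neither approach determines the effect of the learning rate.

We compute the limiting test error along the whole boosting path, for every learning rate $\nu\in(0,1]$, in a sparse linear model with $n$ samples and $p\gg n$ Gaussian features. At interpolation, the excess error is $\nu/(2-\nu)$ times the noise variance. Overfitting is therefore benign if and only if $\nu\to0$. For sufficiently sparse signals we also show that the excess error has order $\nu+1/\log(p/n)$, which identifies the learning rates at which boosting attains the rate of basis pursuit.

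The main step is to show that, at a fixed learning rate, the algorithm fits nearly all of the noise while rarely selecting a feature twice. We deduce this from a Gaussian conditioning bound that holds simultaneously for all possible selections over order $n/\log(p/n)$ steps.

## 1 Introduction

Boosting builds a predictor one term at a time. Each round fits a simple function to the current residuals and adds a fraction $\nu\in(0,1]$ of that fit to the model. Consider the squared loss, with single features as the simple functions. Given $y\in\mathbb R^n$ and a matrix $X$ with columns $X_1,\dots,X_p$, the algorithm starts from $\beta_0=0$ and iterates

$$
j_t\in\arg\max_{j\in[p]}\frac{|\langle X_j,y-X\beta_t\rangle|}{\|X_j\|},\qquad
\beta_{t+1}=\beta_t+\nu\,\frac{\langle X_{j_t},y-X\beta_t\rangle}{\|X_{j_t}\|^2}\,e_{j_t}. \tag{1}
$$

This is least-squares boosting, or $L_2$-boosting [Fri01, BY03]. For $\nu=1$ it is matching pursuit [MZ93].

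Friedman [Fri01] observed that a small learning rate greatly improves the test error, and left the reason open. The usual explanation is that the path resembles the Lasso path as $\nu\to0$, although the two differ in general [EHJT04, HTTW07]. This explanation does not quantify what is lost at a given $\nu$.

The question is sharpest when $p\gg n$, because the iterates then converge to an interpolator of the noisy data. Interpolation is called *benign* if the excess error vanishes, *tempered* if it has a finite positive limit, and *catastrophic* if it diverges [BLLT20, MSA+22]. We ask which of these occurs for (1), and how the answer depends on $\nu$.

We work in the standard model for sparse interpolation. The data are $n$ independent pairs

$$
x_i\sim\mathsf N(0,I_p),\qquad y_i=\langle x_i,\beta^*\rangle+\varepsilon_i,
$$

where $\varepsilon_i\sim\mathsf N(0,\sigma^2)$ is independent of $x_i$ and $\sigma>0$. Let $X$ have rows $x_i^{\sf T}/\sqrt n$, and let $y=(y_i/\sqrt n)_{i\le n}$. The training and test errors are

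$$
T_t=\|y-X\beta_t\|^2,\qquad R_t=\sigma^2+\|\beta_t-\beta^*\|^2 .
$$

### 1.1 Main results

Our first result expresses the test error as a function of the training error.

**Theorem 1.1** (Overfitting law, informal, see Theorem 3.1). *Suppose that $p\gg n$, and that $\beta^*$ has bounded norm and $k\ll n/\log(p/n)$ nonzero entries. The training and test errors first fall together to $\sigma^2$. From then on,*

$$
R_t=\sigma^2+\frac{\nu}{2-\nu}\,(\sigma^2-T_t)+o_P(\sigma^2).
$$

*In particular, the final test error is $2\sigma^2/(2-\nu)+o_P(\sigma^2)$.*

Thus matching pursuit ends at twice the Bayes error. With the common choice $\nu=0.1$, never stopping costs about $5\%$ in the limit.

**Related work.** Bühlmann [Büh06] proves that (1) is consistent under early stopping. Freund, Grigas and Mazumder [FGM17] bound its training error and $\ell^1$-norm for every $\nu$. For classification, [LS22] and [CKLvdG22] analyze the maximum $\ell^1$-margin estimator, which boosting approaches as the learning rate vanishes. For regression, [MVSS20] and [CL22] give lower bounds on the error of sparse interpolators.

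The closest result is due to Wang, Donhauser and Yang [WDY22]. They show that basis pursuit, the interpolator $\beta_{\rm BP}$ of minimum $\ell^1$-norm, has excess error $(1+o(1))\sigma^2/\log(p/n)$. Theorem 1.1 shows that this consistency does not carry over to boosting at any fixed learning rate. We know of no earlier exact formula for the test error of (1) when $p\gg n$.

Our second result determines how small $\nu$ must be to recover the rate of basis pursuit.

**Theorem 1.2** (Vanishing learning rates, informal, see Theorem 3.2). *If $k=O(n/\log^5(p/n))$, then with high probability the final excess error has order $\sigma^2(\nu+1/\log(p/n))$.*

**Proof technique.** Uniform convergence over an $\ell^1$-ball, as in [KZSS21, WDY22], gives only the upper bound $4\sigma^2/(2-\nu)^2$ on the final test error. To find the exact value we follow the trajectory.

We condition on the span of the columns used so far, in the spirit of the analysis of message passing in [BM11]. Fletcher and Rangan [FR12] follow many greedy steps of orthogonal matching pursuit, in a regime where no spurious column is selected. Here almost every selected column is spurious, and it may be selected again. We handle this dependence with a union bound over all selections. The greedy rule makes that bound nearly tight, which determines the Gram matrix of the selected columns up to a small error.

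**Organization.** Section 2 sets up the iteration and states the conditioning lemma. Section 3 gives the formal theorems and a proof sketch, and Section 4 lists open questions. Complete proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for the standard basis vectors, and $\Pi_V$ for the projection onto a subspace $V$. A subscript $I$ selects the columns or coordinates in $I$. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. The constants $c,C>0$ may change from line to line. Time intervals are sets of consecutive integers. Throughout,

$$
L=\log(p/n),\qquad \kappa=\sqrt{2L/n},\qquad N=\kappa^{-2},\qquad \mu=\nu(2-\nu).
$$

### 2.2 Least-squares boosting

Rescaling $y$ rescales every iterate, so we take $\sigma=1$ except in theorem statements and remarks. The noise vector $X_0=\varepsilon/\sqrt n$ is then an independent copy of a column of $X$.

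Let $A$ have columns $a_j=X_j/\|X_j\|$ for $j\in[p]$, and let $G=A^{\sf T}A$. Define

$$
w_t=\beta^*-\beta_t,\qquad r_t=X_0+Xw_t,\qquad c(t)=A^{\sf T}r_t,
$$

$$
z_t=\frac{\|c(t)\|_\infty}{\|r_t\|},\qquad d_t=\nu\,c_{j_t}(t),\qquad \ell_t=\sum_{s<t}|d_s|.
$$

If $r_t=0$, we set $z_t=\kappa$. Iteration (1) becomes

$$
r_{t+1}=r_t-d_ta_{j_t},\qquad \beta_{t+1}=\beta_t+d_te_{j_t}/\|X_{j_t}\|,\qquad |d_t|=\nu z_t\sqrt{T_t}.
$$

### 2.3 Intuition behind the overfitting law

The constant $\nu/(2-\nu)$ already appears in a single step.

**Proposition 2.1.** *For every $t$,*

$$
T_{t+1}=(1-\mu z_t^2)T_t,\qquad d_t^2=\frac{\nu}{2-\nu}(T_t-T_{t+1}), \tag{2}
$$

$$
(1-\nu/2)\,z_t|d_t|\le\sqrt{T_t}-\sqrt{T_{t+1}}. \tag{3}
$$

*The two sides of (3) agree up to a factor $1+O(z_t^2)$.*

*Proof.* Expanding the square gives $T_{t+1}=T_t-\mu c_{j_t}(t)^2$, which implies (2). The two sides of (3) equal $\sqrt{T_t}\,\mu z_t^2/2$ and $\sqrt{T_t}\,(1-\sqrt{1-\mu z_t^2})$. ∎

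Suppose that the signal has been learned and that all later steps use distinct features. The increments of $\beta_t$ are then orthogonal, and summing (2) gives Theorem 1.1.

Here is a heuristic reason to expect distinct features. A new column wins with $z_t\approx\kappa$, and should look like pure noise in directions orthogonal to $r_t$. On average, such a step multiplies the correlation of each old column by $1-\nu\kappa^2$. It multiplies the winning level $\kappa\sqrt{T_t}$ by about $1-\mu\kappa^2/2$, which is larger. A column that has just lost a fraction $\nu$ of its correlation should therefore stay behind.

### 2.4 Gaussian conditioning

The next lemma makes the notion of pure noise precise.

**Lemma 2.2** (Gaussian conditioning). *Suppose that $p/n\to\infty$ and $\kappa\to0$. Fix $M\in\mathbb N$ and $K,\epsilon>0$. With high probability, the following holds for all disjoint, possibly empty, sets $I_1,\dots,I_M\subseteq[p]$ of total size at most $KN$. Let $V_k$ be the span of $X_0$ and the columns in $I_1\cup\dots\cup I_{k-1}$. Then for all unit vectors $u_k\in V_k$,*

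$$
\sum_{k=1}^M\Big(\|X_{I_k}^{\sf T}u_k\|^2+\|(\Pi_{V_k}-u_ku_k^{\sf T})X_{I_k}\|^2\Big)\le\kappa^2\sum_{k=1}^M|I_k|+\epsilon .
$$

If the columns in $I_k$ have correlation about $\kappa$ with $u_k$, the first terms nearly exhaust the right side. The second terms must then be small. The lemma is proved in Appendix C.

## 3 Proof overview

Let $\Lambda=1+\|\beta^*\|_1/\sigma$. We assume, for a constant $K_0$, that

$$
p/n\to\infty,\qquad \|\beta^*\|\le K_0\sigma,\qquad \kappa\Lambda\to0. \tag{4}
$$

Given the second condition, the third holds for $k$-sparse signals with $1\le k\ll n/L$.

**Theorem 3.1.** *Assume (4), and let $\nu=\nu_n\in(0,1]$ be any sequence. With high probability, $\beta_t$ converges as $t\to\infty$ to a vector $\beta_\infty$ with $X\beta_\infty=y$. Moreover, the following hold.*

*(a) The test error satisfies*

$$
\sup_{t\ge0}\Big|R_t-\max\Big\{T_t,\ \sigma^2+\frac{\nu}{2-\nu}(\sigma^2-T_t)\Big\}\Big|=o_P(\sigma^2).
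$$

*(b) For each fixed $s>0$, the training error satisfies*

$$
\sup_{t\ge sN/\nu}\big|T_t-\sigma^2e^{-\nu(2-\nu)\kappa^2t}\big|=o_P(\sigma^2).
$$

*(c) The limit satisfies $\|\beta_\infty\|_1/\|\beta_{\rm BP}\|_1=2/(2-\nu)+o_P(1)$.*

**Theorem 3.2.** *Assume (4) and $\kappa\Lambda\le K_0L^{-2}$. There are $c,C>0$, depending only on $K_0$, such that for any sequence $\nu\in(0,1]$, with high probability*

$$
c\sigma^2(\nu+1/L)\le\|\beta_\infty-\beta^*\|^2\le C\sigma^2(\nu+1/L).
$$

**Remark 3.1.** Both theorems hold for any noise that is independent of $X$ and satisfies $\|\varepsilon\|^2/(n\sigma^2)\to1$ in probability. By rotational invariance, we may replace $\varepsilon/\sqrt n$ by $\hat\sigma X_0$, where $X_0\sim\mathsf N(0,I_n/n)$ and $\hat\sigma/\sigma\to1$ in probability. Our proofs are deterministic on events that involve only $X_0$ and $X$, so they apply with $\hat\sigma$ in place of $\sigma$.

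### 3.1 Proof sketch of Theorem 3.1

**Learning the signal.** Within $o(N/\nu)$ steps, the algorithm reaches $\|w_t\|=o(1)$. At that point the residual is essentially the noise vector.

**Determining the Gram matrix.** For $\nu$ bounded below, we cut the next $O(N)$ steps into short blocks and apply Lemma 2.2. Each block of new columns interacts with earlier columns almost entirely through the current residual. As a result, the Gram matrix is close in operator norm to the identity plus a matrix with entries of order $\kappa^2$.

**Ruling out repeated selections.** Steps on new columns do not help an old column to win again. Steps on old columns might, but their total effect is of third order. An induction over time shows that they remain rare.

**The tail and small learning rates.** Inequality (3) bounds the remaining $\ell^1$-length of the path by a multiple of $\sqrt{T_t}/\kappa$. This controls all later steps, and it also settles the case $\nu\to0$.

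## 4 Conclusion

For isotropic Gaussian features, the learning rate sets the cost of running boosting to interpolation. That cost is a fraction $\nu/(2-\nu)$ of the noise variance, down to a floor of order $1/\log(p/n)$.

Several questions remain. We have not determined the leading constant in Theorem 3.2 when $\nu\to0$, so we do not know whether boosting with very small steps improves on basis pursuit. Correlated features, bounded $p/n$, and decision stumps as base learners all require further arguments.

## A Analysis of the boosting path: Proof of Theorem 3.1

We take $n$ large and work on the events of Lemmas D.1–D.3. We use Lemma D.3 with $q=2\sqrt{2L}$ and with the quantile $q=q_n\sim\sqrt{2L}$ defined in Appendix D. These lemmas give $T_0\le C$ and, uniformly in $t$, $s\in\mathbb R$ and $v\in\mathbb R^p$,

$$
z_t\ge\kappa_-=(1-o(1))\kappa,\qquad (1-o(1))\sqrt{s^2+\|v\|^2}\le\|sX_0+Xv\|+\kappa\|v\|_1. \tag{5}
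$$

By (2) and (3), for all $t\le t'$,

$$
T_{t'}\le T_te^{-\mu\kappa_-^2(t'-t)},\qquad
\kappa(\ell_{t'}-\ell_t)\le\frac{1+o(1)}{1-\nu/2}\big(\sqrt{T_t}-\sqrt{T_{t'}}\big). \tag{6}
$$

The second inequality is a regression analogue of the margin bound in [Tel13]. It follows from (6) that $\beta_\infty$ exists and interpolates, and that $\kappa\ell_\infty\le C$.

The next two lemmas describe the two phases of the path.

**Lemma A.1** (Signal phase). *Let $\alpha=\sqrt{\kappa\Lambda}+e^{-L}$ and $t_0=\min\{t:\kappa\ell_t\ge\alpha\}$. Then $t_0\le C\alpha N/\nu$, and $|R_t-T_t|\le C\alpha$ for all $t\le t_0$. Moreover,*

$$
\kappa\ell_{t_0}+\kappa\|w_{t_0}\|_1+\|w_{t_0}\|^2+\|Xw_{t_0}\|^2+|T_{t_0}-1|\le C\alpha .
$$

Fix $\rho\in(0,1/2)$, and let $t_1=\min\{t:T_t\le\rho\}$.

**Lemma A.2** (Noise phase). *Suppose that $\nu\ge\nu_0$ for a constant $\nu_0>0$. Uniformly over $t_0\le t\le t_1$,*

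$$
T_t=e^{-\mu\kappa^2t}+o_P(1),\qquad \|\beta_t-\beta_{t_0}\|^2=\frac{\nu}{2-\nu}(1-T_t)+o_P(1),
$$

$$
\kappa\|\beta_t-\beta_{t_0}\|_1=\frac{2}{2-\nu}\big(1-\sqrt{T_t}\big)+o_P(1).
$$

We now prove the theorem. Since $\alpha\to0$ and $R_t\ge1$, Lemma A.1 gives (a) for $t\le t_0$. It also gives $t_0<sN/\nu$. By passing to subsequences, it suffices to treat two cases.

**Case 1: $\nu\ge\nu_0$.** For $t\ge t_1$, the vector $v=\beta_t-\beta_{t_1}$ satisfies $\|Xv\|\le2\sqrt\rho$. By (6), it also satisfies $\kappa\|v\|_1\le(2+o(1))\sqrt\rho$. Hence (5) gives $\|v\|\le5\sqrt\rho$.

Together with Lemmas A.1 and A.2, this proves (a), (b) and

$$
\kappa\|\beta_\infty\|_1=\frac2{2-\nu}+o_P(1), \tag{7}
$$

up to an additional error of at most an absolute constant times $\sqrt\rho$. Let $\rho\downarrow0$.

**Case 2: $\nu\to0$.** For $t\ge t_0$, (5), (6) and Lemma A.1 give

$$
(1-o(1))\sqrt{R_t}\le\sqrt{T_t}+\kappa\|w_t\|_1\le\sqrt{T_t}+\kappa(\ell_t-\ell_{t_0})+o(1)\le1+o(1).
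$$

This proves (a). Letting $t\to\infty$ gives (7) and $\kappa(\ell_\infty-\ell_{t_0})=1+o(1)$.

By (3), $\sum_{t\ge t_0}z_t|d_t|\le1+o(1)$. Since $z_t\ge\kappa_-$, we obtain $\sum_{t\ge t_0}|z_t-\kappa||d_t|=o(1)$. For $t<t_1$,

$$
\mu|z_t^2-\kappa^2|\le6\rho^{-1/2}|z_t-\kappa||d_t|,\qquad \mu z_t^2\le2\nu=o(1).
$$

Thus (2) gives $\log T_t=-\mu\kappa^2t+o(1)$ on $[t_0,t_1]$. Part (b) follows from the monotonicity of $T_t$ by letting $\rho\downarrow0$.

Finally, (5) shows that every interpolator $\beta$ has $\kappa\|\beta\|_1\ge1-o(1)$. Case 2 produces one with $\kappa\|\beta\|_1=1+o(1)$. Hence $\kappa\|\beta_{\rm BP}\|_1=1+o(1)$, and (7) implies (c). ∎

### A.1 Proof of Lemma A.1

Since $|d_t|\le C$, every $t\le t_0$ satisfies $\kappa\ell_t\le C\alpha$, and hence $\kappa\|w_t\|_1\le\kappa(\Lambda+2\ell_t)\le C\alpha$. Lemma D.3 with $q=2\sqrt{2L}$ gives

$$
\big|\|X_0\pm Xw_t\|-\sqrt{R_t}\big|\le C\alpha\sqrt{R_t},\qquad \big|\|X_0\|-1\big|\le\kappa .
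$$

Therefore $R_t\le C$, $|R_t-T_t|\le C\alpha$, and $|\langle X_0,Xw_t\rangle|\le C\alpha$. In particular, $T_t\ge1-o(1)$, so $|d_t|\ge\nu\kappa/2$. This proves the bound on $t_0$.

We next adapt an argument of [DT96]. For a suitable constant $C_1$,

$$
U_t:=T_t-1-C_1\alpha\le\langle r_t,Xw_t\rangle\le z_t\sqrt{T_t}\,(2\Lambda+\ell_t).
$$

By (2),

$$
U_t-U_{t+1}\ge|d_t|z_t\sqrt{T_t}\ge\frac{|d_t|\,U_t}{2\Lambda+\ell_t}.
$$

Thus $(U_t)_+(2\Lambda+\ell_t)$ is nonincreasing up to $t_0$, and $U_{t_0}\le C\kappa\Lambda/\alpha\le C\alpha$. So $T_{t_0}\le1+C\alpha$. The remaining claims follow from the estimates on $R_t-T_t$ and $\langle X_0,Xw_t\rangle$. ∎

### A.2 Proof of Lemma A.2

In this proof, constants may depend on $\nu_0$ and $\rho$. By (2) and (6), there is a constant $K$ such that

$$
t_1-t_0\le KN,\qquad \sum_{t_0\le t<t_1}z_t^2\le C.
$$

Fix a small $\eta>0$, and put $\gamma=\eta^{1/6}$ and $m=\lceil\eta N\rceil$. Constants $C$ do not depend on $\eta$, and $n$ is large depending on $\eta$. We also assume the event of Lemma 2.2 with $M=\lceil K/\eta\rceil+2$ and $\epsilon=\eta$.

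A step $t\in[t_0,t_1)$ is *fresh* if $j_t$ was not selected during $[t_0,t)$. Otherwise it is a *repeat*. For an interval $Q=[s,s')\subseteq[t_0,t_1)$, define

$$
d(Q)=\sum_{t\in Q}d_te_{j_t},\qquad \Delta(Q)=T_s-T_{s'} .
$$

Then $c(s')=c(s)-Gd(Q)$. Write $d(Q)=d^F(Q)+d^R(Q)$ for the contributions of the fresh steps and the repeats.

**Step 1. Displacement over an interval.** We claim that

$$
\|d(Q)\|^2+\|d^F(Q)\|^2+\|d^R(Q)\|^2\le C\Delta(Q). \tag{8}
$$

Fresh steps use distinct coordinates, so (2) gives the bound for $d^F(Q)$. It remains to bound $d(Q)$.

First suppose that $|Q|\le cN$ for a small constant $c$. Let $I$ be the set of indices selected during $Q$, and let $\Pi$ project onto their columns. Lemma D.1 gives $G_{II}\succeq\frac12\mathrm{Id}$. The vector $r_t-\Pi r_t$ is constant for $s\le t\le s'$, so $\|\Pi r_t\|$ is nonincreasing there. For $t\in Q$, the greedy rule gives

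$$
T_t-T_{t+1}\ge\frac{\mu\|A_I^{\sf T}r_t\|^2}{|Q|}\ge\frac{\mu\|\Pi r_{s'}\|^2}{2|Q|}.
$$

Summing yields $\|\Pi r_{s'}\|^2\le C\Delta(Q)$. Also, $\|\Pi r_s\|^2=\|\Pi r_{s'}\|^2+\Delta(Q)$. Hence

$$
\|d(Q)\|^2\le2\|\Pi r_s-\Pi r_{s'}\|^2\le C\Delta(Q).
$$

A longer interval is a union of a bounded number of such intervals, which proves (8).

**Step 2. Correlations within a block.** By averaging, there is a residue class modulo $m$ whose members in $[t_0,t_1)$ satisfy $\sum z_t^2\le C/m$. Cut $[t_0,t_1)$ at these times into blocks $B_k=[b_k,b_{k+1})$, with $b_1=t_0$. There are at most $M$ blocks, each of length at most $m$, and

$$
m\sum_{k\ge2}z_{b_k}^2\le C. \tag{9}
$$

A *gap* of $B_k$ is a pair $(i,[s,s'))$ such that $i$ is selected somewhere in $B_k$, and $[s,s')$ is a maximal subinterval of $B_k$ during which $i$ is not selected. We claim that

$$
\sum_k\ \sum_{\text{gaps }(i,[s,s'))\text{ of }B_k}|c_i(s')-c_i(s)|^2\le C\eta^{2/3}. \tag{10}
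$$

On a gap $(i,Q)$, the change in $c_i$ is $-((G-\mathrm{Id})d(Q))_i$. Apply Lemma D.4 within $B_k$ to the vectors $(G-\mathrm{Id})d_te_{j_t}$.

Let $D$ be a piece of $Q$ at level $h$. Since $Q\ne B_k$, this piece has a parent, and the parent contains a step adjacent to $Q$. By maximality of $Q$, that step selects $i$. Thus $i$ and the support of $d(D)$ both lie among the at most $2^{h+1}$ indices selected during the parent.

By Lemma D.1 and (8), the square root of the inner sum in (10) is at most

$$
C\sum_{h:\,2^h\le m}(2^h/N)^{1/3}\sqrt{\Delta(B_k)}\le C\eta^{1/3}\sqrt{\Delta(B_k)}.
$$

Squaring and summing over $k$ proves (10).

**Step 3. The Gram matrix.** Let $I_k$ be the set of indices freshly selected in $B_k$, and let $\tau_i$ be the time of the fresh selection of $i$. Put $I_{<k}=\bigcup_{l<k}I_l$ and $S=\bigcup_kI_k$. Then $|S|\le KN$, so $\|A_S\|\le C$. With $V_k$ as in Lemma 2.2, define

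$$
u_k=\frac{r_{b_k}}{\|r_{b_k}\|},\qquad \xi^k=A^{\sf T}u_k,\qquad \Gamma_k=(\Pi_{V_k}-u_ku_k^{\sf T})A_{I_k}.
$$

Write $\zeta_i=|\xi_i^k|$ for $i\in I_k$.

We have $r_{b_k}-Xw_{t_0}\in V_k$ and $\|Xw_{t_0}\|=o(1)$. Thus $u_k$ is within $o(1)$ of a unit vector in $V_k$. Since $M$ is fixed and all column norms are $1+o(1)$, Lemma 2.2 gives

$$
\sum_{i\in S}(\zeta_i^2-\kappa^2)+\sum_k\|\Gamma_k\|^2\le2\eta. \tag{11}
$$

For $i\in I_k$, we have $|c_i(\tau_i)|\ge\kappa_-\sqrt{T_{\tau_i}}$ and $0\le\sqrt{T_{b_k}}-\sqrt{T_{\tau_i}}\le C\Delta(B_k)$. Moreover, $\sum_km\kappa^2\Delta(B_k)^2\le C\eta$. The interval $[b_k,\tau_i)$ is either empty or a gap for $i$. So (10) implies

$$
\sum_{i\in S}(\kappa-\zeta_i)_+^2\le C\eta^{2/3}.
$$

Now write $\zeta_i^2-\kappa^2=(\zeta_i-\kappa)^2+2\kappa(\zeta_i-\kappa)$. By Cauchy–Schwarz, the linear terms sum to at least $-C\eta^{1/3}=-C\gamma^2$. Hence (11) yields

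$$
\sum_{i\in S}(\zeta_i-\kappa)^2+\sum_k\|\Gamma_k\|^2\le C\gamma^2. \tag{12}
$$

Comparing the times $b_k$ and $\tau_i$ once more with the same estimates, we obtain

$$
\sum_{t\text{ fresh}}(z_t-\kappa)^2\le C\gamma^2. \tag{13}
$$

The columns in $I_{<k}$ lie in $V_k$, so

$$
G_{I_{<k},I_k}=\xi^k_{I_{<k}}(\xi^k_{I_k})^{\sf T}+A_{I_{<k}}^{\sf T}\Gamma_k. \tag{14}
$$

Call a block $k\ge2$ *good* if $z_{b_k}\le\kappa/\gamma$. By (9), the other blocks with $k\ge2$ contain at most $C\gamma^2N$ steps in total. Let $H$ be the symmetric matrix on $S$ with

$$
H_{I_{<k},I_k}=\kappa\,\xi^k_{I_{<k}}\operatorname{sign}(\xi^k_{I_k})^{\sf T}\quad\text{for good }k,
$$

and with all remaining entries equal to zero. Then

$$
G_{SS}=\mathrm{Id}+H+E,\qquad \max_{i,j}|H_{ij}|\le\kappa^2/\gamma,\qquad \|E\|\le C\gamma. \tag{15}
$$

To verify the last bound, note that the diagonal blocks of $E$ have norm at most $C\eta^{1/3}$ by Lemma D.1. The part above them has squared norm at most $\sum_k\|E_{I_{<k},I_k}\|^2$. This sum is at most $C\gamma^2$ by (12), (14), the bound $\|\xi^k_S\|\le C$, and the count of steps outside good blocks.

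We also record a Frobenius bound. For any $J\subseteq S$, (9) gives

$$
\|H_{J,S}\|_F^2\le|J|\kappa^2m\sum_{k\ge2}z_{b_k}^2+|J|\kappa^2\max_k\|\xi^k_S\|^2\le C\kappa^2|J|. \tag{16}
$$

**Step 4. Repeats are rare.** Define

$$
Y_t=\Big(\sum_{s<t,\ s\text{ a repeat}}z_s^2\Big)^{1/2}.
$$

We prove by induction that $Y_t\le\gamma^{3/4}$ for $t_0\le t\le t_1$. This is trivial at $t_0$. Assume it for some $t<t_1$, and let $\mathcal R$ be the set of repeats in $[t_0,t]$. By (5), (13) and Cauchy–Schwarz,

$$
|\mathcal R|\le3\gamma^{3/2}N,\qquad \sum_{t_0\le s<t}|z_s^2-\kappa^2|\le C\gamma. \tag{17}
$$

In particular, $z_s^2\le C\gamma$ for $t_0\le s<t$. So (2) gives

$$
\log(T_s/T_{s'})=\mu\kappa^2(s'-s)+O(\gamma),\qquad t_0\le s\le s'\le t. \tag{18}
$$

*Evolution across a block.* Until the end of this step, sums over $k$ range over the blocks with $b_{k+1}\le t$. Suppose that $i\in I_{<k}$ is not selected during such a block. By (14) and (15),

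$$
c_i(b_{k+1})=(1-\theta_k)c_i(b_k)-\big(A_{I_{<k}}^{\sf T}\Gamma_kd^F(B_k)\big)_i-\big((H+E)d^R(B_k)\big)_i,
$$

where

$$
\theta_k=\frac{\nu}{\sqrt{T_{b_k}}}\sum_{j\in I_k}\xi_j^k\,c_j(\tau_j).
$$

By (10) and (12), $\sum_k|\theta_k-\nu\kappa^2|I_k||\le C\gamma$. Also, $\sum_k(|B_k|-|I_k|)\le|\mathcal R|$ and $\sum_k(\kappa^2|B_k|)^2\le C\eta$. Therefore

$$
\sum_k\big|1-\theta_k-e^{-\nu\kappa^2|B_k|}\big|\le C\gamma.
$$

In addition, (8) and (12) give $\sum_k\|\Gamma_k\|\,\|d^F(B_k)\|\le C\gamma$.

Set $\omega_s=e^{\nu\kappa^2(s-t_0)}\in[1,C]$ and $v_k=\omega_{b_{k+1}}d^R(B_k)$. Since $\|c_S(b_k)\|\le C$, there are vectors $f_k\in\mathbb R^S$ such that, for all $i$ as above,

$$
\omega_{b_{k+1}}c_i(b_{k+1})-\omega_{b_k}c_i(b_k)=(f_k-Hv_k-Ev_k)_i,\qquad \sum_k\|f_k\|\le C\gamma. \tag{19}
$$

*Evolution between two selections.* For $s\in\mathcal R$, let $i=j_s$, and let $s^-$ be the previous time at which $i$ was selected. Then $c_i(s^-+1)=(1-\nu)c_i(s^-)$.

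The interval $[s^-+1,s)$ consists of at most two gaps for $i$ and a possibly empty range $\mathcal K_s$ of whole blocks, on which (19) applies. Let $g_s$ be the sum of the absolute changes of $c_i$ on those gaps, plus

$$
\Big|\sum_{k\in\mathcal K_s}(f_k-Hv_k-Ev_k)_i\Big|.
$$

The gaps have total length at most $2m$, so

$$
|c_i(s)|\le(1+C\eta)(1-\nu)e^{-\nu\kappa^2(s-s^-)}|c_i(s^-)|+g_s .
$$

Divide by $\sqrt{T_s}$, and use (18) together with $\mu/2\le\nu$. For small $\eta$, this gives

$$
z_s\le(1-\nu/2)z_{s^-}+Cg_s. \tag{20}
$$

*The error terms.* For a fixed index $i$, the intervals $[s^-+1,s)$ are disjoint. We bound the four contributions to $\|(g_s)_{s\in\mathcal R}\|$ in turn.

- The gaps contribute at most $C\eta^{1/3}$, by (10).
- The vectors $f_k$ contribute at most $\sum_k\|f_k\|\le C\gamma$, by disjointness and Minkowski's inequality.
- For $H$, note that $\sum_k\|v_k\|_1\le C\sqrt{|\mathcal R|}\,Y_t$. By (15) and (17), the contribution is at most $C\kappa^2|\mathcal R|Y_t/\gamma\le C\gamma^{5/4}$.
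- For $E$, apply Lemma D.4 to the sequence $(Ev_k)$. For any range $D$ of blocks, summation by parts and (8) give $\|\sum_{k\in D}v_k\|^2\le C\sum_{k\in D}\Delta(B_k)$. Each of the $O(\log M)$ levels therefore contributes at most $C\|E\|$. The total is at most $C\gamma\log(1/\gamma)$.

*Closing the induction.* The map $s\mapsto s^-$ is injective. Let $\mathcal R^-$ be its image. The steps in $\mathcal R^-\setminus\mathcal R$ are fresh, and they can be matched bijectively with the steps in $\mathcal R\setminus\mathcal R^-$. The latter all have $z_s\ge\kappa_-$. Hence (13) gives

$$
\|(z_{s^-})_{s\in\mathcal R}\|\le Y_{t+1}+C\gamma .
$$

Taking norms in (20), we obtain

$$
Y_{t+1}\le(1-\nu/2)Y_{t+1}+C\gamma\log(1/\gamma).
$$

The constant does not depend on $t$. For small $\eta$, this implies $Y_{t+1}\le\gamma^{3/4}$ and completes the induction. In particular, (17) and (18) hold with $t=t_1$.

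**Step 5. Norms of the displacement.** Let $J$ be the set of indices selected more than once during $[t_0,t_1)$. By (17), at most $6\gamma^{3/2}N$ steps select an index in $J$. These steps satisfy

$$
\sum_{s:\,j_s\in J}d_s^2\le C\gamma,\qquad \kappa\sum_{s:\,j_s\in J}|d_s|\le C\gamma. \tag{21}
$$

Fix $t\in[t_0,t_1]$, and write $d=d([t_0,t))$. By (15),

$$
d_J=c_J(t_0)-c_J(t)-((H+E)d)_J .
$$

The first term has norm at most $C\gamma^{3/4}$, by Lemma 2.2 with the single set $J$. The last term obeys the same bound, by (8), (15) and (16). If $z_t\le2\kappa$, so does the middle term.

For a general $t$, let $t'$ be the last time in $[t_0,t]$ with $z_{t'}\le2\kappa$, or $t'=t_0$ if there is none. Then (17) gives $T_{t'}-T_t\le C\gamma$. By (8), we conclude that $\|d_J\|^2\le C\gamma$ in all cases.

Each coordinate outside $J$ is updated at most once. Hence (2) and (21) give

$$
\|d\|^2=\sum_{t_0\le s<t}d_s^2+O(\gamma)=\frac{\nu}{2-\nu}(T_{t_0}-T_t)+O(\gamma).
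$$

Next, (17) implies $\sum_s(z_s-\kappa)^2\le C\gamma$. Using (21), Cauchy–Schwarz and the near equality in (3), we get

$$
\kappa\|d\|_1=\sum_{t_0\le s<t}z_s|d_s|+O(\sqrt\gamma)=\frac{2}{2-\nu}\big(\sqrt{T_{t_0}}-\sqrt{T_t}\big)+O(\sqrt\gamma).
$$

The coordinates of $\beta_t-\beta_{t_0}$ equal those of $d$ up to factors $1+o(1)$. The formula for $T_t$ follows from (18) and Lemma A.1. Since $\eta$ can be arbitrarily small, the lemma follows. ∎

## B Vanishing learning rates: Proof of Theorem 3.2

We work on the events fixed at the start of Appendix A, so (5), (6) and Lemma A.1 apply. Constants now depend only on $K_0$. The additional hypothesis gives $\alpha\le C/L$, $\kappa\le C/L^2$ and $N^{-1/3}\le C/L$.

Let $\bar\kappa=q_n/\sqrt n$ and $u_*=X_0/\|X_0\|$. The bound on column norms in Lemma D.1 gives

$$
\bar\kappa\|w_t\|_1\le\bar\kappa\ell_t+C/L. \tag{22}
$$

**Upper bound.** Define

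$$
\Theta=\nu+\frac1L+\sup_{t\ge t_0}\big(\sqrt{T_t}+\bar\kappa\ell_t-1\big)_+ .
$$

By (5) and (6), both $\Theta$ and $R_t$ are bounded by a constant. For $t\ge t_0$, Lemma D.3 with $q=q_n$ and (22) give

$$
\sqrt{1+\|w_t\|^2}\le1+C\Theta+C\|w_t\|/\sqrt L .
$$

It follows that

$$
\|w_t\|^2\le C\Theta. \tag{23}
$$

The second inequality of Lemma D.3 then yields

$$
\langle r_t,u_*\rangle=\|X_0\|+\langle u_*,Xw_t\rangle\ge1-\bar\kappa\ell_t-C\Theta\ge\sqrt{T_t}-C\Theta .
$$

If $T_t>0$, this means that $\|r_t/\|r_t\|-u_*\|^2\le C\Theta/\sqrt{T_t}$. Insert this bound into Lemma D.2 and apply (3) to get

$$
\bar\kappa|d_t|\le\Big(1+\nu+\frac CL\log\Big(2+\frac{CL\Theta}{\sqrt{T_t}}\Big)\Big)\big(\sqrt{T_t}-\sqrt{T_{t+1}}\big).
$$

The logarithm is decreasing in $\sqrt{T_t}$, so its weighted sum is bounded by an integral. Summing from $t_0$ and using Lemma A.1, we obtain

$$
\Theta\le C\nu+\frac CL+\frac CL\int_0^2\log\Big(2+\frac{CL\Theta}{s}\Big)\,ds\le C\nu+\frac CL\log(2+L\Theta).
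$$

Hence $L\Theta\le C(1+L\nu)$. The upper bound follows from (23).

**Lower bound of order $\nu$.** As in [CL22], we use the fact that an interpolator supported on few features has large error. Let $t_2=t_0+\lceil20N/\nu\rceil$, and let $I$ be the set of indices selected during $[t_0,t_2)$. By (6) and Lemma A.1, $\kappa\|(w_\infty)_{I^c}\|_1\le1/4$. Since $X_0+Xw_\infty=0$, (5) gives

$$
1-o(1)\le\kappa\|w_\infty\|_1\le\kappa\sqrt{|I|}\,\|w_\infty\|+\frac14 .
$$

As $\kappa^2|I|\le21/\nu$, we obtain $\|w_\infty\|^2\ge c\nu$.

**Lower bound of order $1/L$.** It remains to treat $\nu\le1/L$. In this case, (22) and the bound on $\Theta$ give $\bar\kappa\|w_\infty\|_1\le1+C_2/L$ for a deterministic constant $C_2$. Apply Lemma D.3 once more, with

$$
q=q_n\Big(1-\frac{C_2+2}{L}\Big).
$$

The hazard rate bound in Appendix D gives $\mathbb P(|g_0|>q)\le Cn/p$, and hence $\chi(q)\le C/\sqrt L$. Therefore

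$$
1-\frac1L\le\|X_0\|=|\langle u_*,Xw_\infty\rangle|\le1-\frac2L+\frac{C}{\sqrt L}\|w_\infty\|.
$$

Thus $\|w_\infty\|^2\ge c/L$. ∎

## C Gaussian conditioning: Proof of Lemma 2.2

Fix the sets $I_1,\dots,I_M$, and let $m\le KN=o(n)$ be their total size. Choose an orthonormal basis $O_k$ of $V_k$ that depends only on $X_0$ and the columns in the earlier sets.

Conditionally on those vectors, $Z_k=\sqrt n\,O_k^{\sf T}X_{I_k}$ is a standard Gaussian matrix. Its dimensions are almost surely constant and at most $m+1$. Hence $Z_1,\dots,Z_M$ are independent standard Gaussian matrices.

Let $F^2=\sum_k(s_1(Z_k)^2+s_2(Z_k)^2)$, where $s_1,s_2$ are the two largest singular values. The $k$-th summand in the lemma equals $\|\Pi_WX_{I_k}\|_F^2$ for some subspace $W\subseteq V_k$ of dimension at most two. So the left side of the lemma is at most $F^2/n$, for every choice of the $u_k$.

The function $F$ is $1$-Lipschitz in the entries of the $Z_k$, and $\mathbb EF\le CM\sqrt{KN+1}=o(\sqrt n)$. Since $Lm=O(n)$, Gaussian concentration gives

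$$
\mathbb P\big(F^2>2Lm+\epsilon n\big)\le\exp\big(-Lm-\epsilon n/2+o(n)\big).
$$

The number of choices of sets with total size $m$ is at most

$$
\binom pmM^m\le\exp\big(Lm+m\log(eMn/m)\big)=\exp(Lm+o(n)).
$$

Both estimates are uniform over $1\le m\le KN$. Since $2Lm=n\kappa^2m$, a union bound completes the proof. ∎

## D Supporting lemmas

We assume $p/n\to\infty$ and $\kappa\to0$ throughout.

Let $Z$ be a standard Gaussian matrix, let $g,g'$ be standard Gaussian vectors, and let $g_0\sim\mathsf N(0,1)$, all independent. For $(u,v)$ in a product of compact sets and a continuous function $\varphi$, put

$$
\Phi=\langle u,Zv\rangle+\varphi(u,v),\qquad \Phi'=\|v\|\langle g,u\rangle+\|u\|\langle g',v\rangle+\varphi(u,v).
$$

For every real $x$,

$$
\mathbb P(\min_u\max_v\Phi<x)\le2\,\mathbb P(\min_u\max_v\Phi'\le x),\qquad
\mathbb P(\max_{u,v}\Phi>x)\le2\,\mathbb P(\max_{u,v}\Phi'\ge x). \tag{24}
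$$

The first is Gordon's inequality in the form given in [TOH15]. It also holds with the roles of $u$ and $v$ exchanged. The second follows from Slepian's inequality applied to $\Phi+\|u\|\|v\|g_0$ and $\Phi'$.

Define $q_m$ and $\chi(q)$ by

$$
p\,\mathbb P(|g_0|>q_m)=2m,\qquad \chi(q)^2=\frac pn\,\mathbb E(|g_0|-q)_+^2 .
$$

The hazard rate of $|g_0|$ at $x\ge1$ lies in $[x,2x]$. Thus $\chi(q)^2\le2p\,\mathbb P(|g_0|>q)/(nq^2)$ for $q\ge1$. Standard tail estimates give, uniformly for $n\le m\le16Ln$,

$$
q_m\sim\sqrt{2L},\qquad q_n-q_m\le\frac{C\log(m/n)}{\sqrt L},\qquad \chi(q_n)\le\frac C{\sqrt L},\qquad \chi(2\sqrt{2L})\le e^{-L}.
$$

Recall that $\bar\kappa=q_n/\sqrt n\sim\kappa$ and $u_*=X_0/\|X_0\|$.

**Lemma D.1** (Restricted isometry). *With high probability, $\max_j|\|X_j\|-1|\le CN^{-1/3}$, and every $I\subseteq[p]$ satisfies*

$$
\|G_{II}-\mathrm{Id}\|\le C\max\{(|I|/N)^{1/3},\,|I|/N\}.
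$$

*Proof.* Let $|I|=m=xN$ and $\psi^2=m\log(ep/m)/n$. By [DS01, Theorem II.13], the singular values of $X_I$ lie within $\sqrt{m/n}+2\psi\le3\psi$ of one, except with probability at most $2e^{-2n\psi^2}$. A union bound over all $I$ has failure probability at most $2\sum_{m=1}^p(ep/m)^{-m}=o(1)$.

For large $n$, we have $\psi^2\le x(1+\log_+(1/x))$. This proves the claimed bound for $X_I^{\sf T}X_I$. The case $m=1$ controls the column norms, and normalizing the columns only changes the constant. ∎

**Lemma D.2** (Largest correlation). *With high probability, every unit vector $u\in\mathbb R^n$ satisfies*

$$
\|X^{\sf T}u\|_\infty\ge\bar\kappa\Big(1-\frac CL\log\big(2+L\|u-u_*\|^2\big)\Big).
$$

*Proof.* Condition on $u_*$. For $l=0,1,\dots$, let $\delta=2^l/\sqrt L$ and $m=4^ln$, stopping at the first $l$ with $\delta\ge2$. Apply (24) to $Z=\sqrt nX$. Here $u$ ranges over the unit vectors within distance $\delta$ of $u_*$, and $v$ ranges over the vectors with exactly $m$ nonzero entries, each equal to $\pm1/m$.

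Suppose that $\|g\|\le2\sqrt n$, that $|\langle g,u_*\rangle|\le\delta\sqrt n$, and that at least $m$ entries of $g'$ exceed $q_m$ in absolute value. Then

$$
\min_u\max_v\Phi'\ge q_m-3\delta\sqrt{n/m}\ge q_n-\frac{C(1+l)}{\sqrt L}.
$$

These conditions fail with probability at most $e^{-n/2}+2e^{-4^lN}+e^{-m/4}$, whose sum over $l$ is $o(1)$. Finally, $\max_v\langle u,Zv\rangle\le\|Z^{\sf T}u\|_\infty$. For each $u$, use the smallest $l$ with $\|u-u_*\|\le\delta$. ∎

The next bound is a variant of the uniform convergence estimates in [KZSS21, WDY22].

**Lemma D.3** (Uniform deviation). *For any deterministic sequence $q>0$, with high probability all $s\in\mathbb R$ and $v\in\mathbb R^p$ satisfy*

$$
\Big|\|sX_0+Xv\|-\sqrt{s^2+\|v\|^2}\Big|\le\frac q{\sqrt n}\|v\|_1+\chi(q)\|v\|+\kappa\sqrt{s^2+\|v\|^2},
$$

$$
|\langle u_*,Xv\rangle|\le\frac q{\sqrt n}\|v\|_1+(\chi(q)+\kappa)\|v\|.
$$

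*Proof.* For $g'\sim\mathsf N(0,I_p)$,

$$
|\langle g',v\rangle|\le q\|v\|_1+\|(|g'|-q)_+\|\,\|v\|.
$$

Since $\sqrt n\kappa\to\infty$, Gaussian concentration gives $\|(|g'|-q)_+\|\le\sqrt n(\chi(q)+\kappa/4)$ with high probability. Taking $g'=\sqrt nX^{\sf T}u_*$ proves the second inequality.

For the first, homogeneity allows us to assume $s^2+\|v\|^2=1$. Apply both parts of (24) to $Z=\sqrt n[X_0,X]$, maximizing over unit vectors $u$, with

$$
\varphi=\pm\big(q\|v\|_1+\sqrt n\chi(q)\|v\|\big).
$$

The auxiliary objective is $\|g\|+sg_0+\langle g',v\rangle+\varphi$. With high probability, both $|\|g\|-\sqrt n|$ and $|g_0|$ are at most $\sqrt n\kappa/4$. The objective then exceeds $\sqrt n(1-\kappa)$ everywhere for the plus sign, and is below $\sqrt n(1+\kappa)$ everywhere for the minus sign. ∎

Our last lemma is the dyadic argument behind the Rademacher–Menshov inequality. For $0\le h\le\lceil\log_2m\rceil$, the *dyadic intervals of level $h$* are the nonempty sets $[l2^h,(l+1)2^h)\cap[0,m)$. The *parent* of such an interval is the one at level $h+1$ that contains it. The *pieces* of an interval $Q$ are the dyadic intervals contained in $Q$ that have no parent contained in $Q$.

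**Lemma D.4** (Dyadic decomposition). *Let $v_0,\dots,v_{m-1}$ be vectors, and write $v(Q)=\sum_{t\in Q}v_t$. For each coordinate $i$, let $\mathcal Q_i$ be a family of disjoint subintervals of $[0,m)$. Let $J(D)$ be the set of $i$ for which $D$ is a piece of some member of $\mathcal Q_i$. Then*

$$
\Big(\sum_i\sum_{Q\in\mathcal Q_i}v(Q)_i^2\Big)^{1/2}\le\sum_h\Big(2\sum_{D\text{ of level }h}\|v(D)_{J(D)}\|^2\Big)^{1/2}.
$$

*Proof.* Each $Q$ is the disjoint union of its pieces, with at most two at each level. For a fixed $i$, no piece is used twice. Apply Minkowski's inequality across levels, and $(a+b)^2\le2a^2+2b^2$ within each level. ∎
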